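# Decorrelated Variable Importance From Submodels

Claude

*Autonomous unpublished manuscript*

*Shapley values and their variants respond to correlation between covariates by refitting the regression on every subset. We ask whether the $2^d$ resulting values of $R^2$ contain enough information to remove correlation bias, that is, whether they determine the decorrelated LOCO parameter of Verdinelli and Wasserman. In linear models the largest possible number of solutions is exactly the Bell number $B_d$. The worst case is the table of values produced by independent covariates, and we find all the correlated designs that imitate it. Nevertheless, when $d\geq 3$ the solution is unique for almost every model, and it can be found by leaving out at most three covariates at a time. Almost every additive model with enough covariates has finitely many solutions. Nonparametrically, every positive value is possible.*

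## 1 Introduction

Let $Y$ be a response, let $Z=(Z_1,\ldots,Z_d)$ be covariates and let $\mu(z)=\mathbb{E}[Y|Z=z]$. For $S\subseteq[d]=\{1,\ldots,d\}$ define
$$V(S)={\rm Var}\bigl(\mathbb{E}[Y|Z_S]\bigr).$$
We call $V$ the *game*. The LOCO (Leave Out COvariates) importance of a set $T$ is
$$\psi_L(T)=V([d])-V([d]\setminus T),$$
so $V$ and $\psi_L$ determine each other. LOCO is small whenever $Z_T$ can be predicted from the remaining covariates $Z_{-T}$. Verdinelli and Wasserman (2021) call this *correlation bias*. They remove it by computing LOCO as if $Z_T$ and $Z_{-T}$ were independent, which gives
$$\psi_0(T)=\int {\rm Var}\bigl[\mu(Z_T,z_{-T})\bigr]\,dP(z_{-T}),$$
where the variance is over the marginal law of $Z_T$.

They also show that the Shapley value, a weighted average of the increments $V(S\cup j)-V(S)$, retains the bias. In passing, they suggest letting the weights depend on how well each submodel predicts. This raises a more basic question. Call any function of $V$ a *refitting rule*. Is $\psi_0$ a refitting rule? If not, how much about $\psi_0$ does the game leave undetermined?

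The answer depends on the model.

| Model | Possibilities for $\psi_0$: worst case | For almost every model |
|---|---|---|
| Linear, $d=2$ | 2 | 2 |
| Linear, $d\geq3$ | $B_d$ (and $2^{d-1}$ for one covariate) | 1 |
| Additive, $k\geq2$ basis functions | a continuum | finitely many if $d\geq c_0k$ |

Here $B_d=1,2,5,15,52,\ldots$ is the number of partitions of $[d]$, and $c_0$ is an absolute constant. With no model, every strictly increasing game is compatible with every positive vector $(\psi_0(1),\ldots,\psi_0(d))$.

**Related Work.** Refitting rules include LOCO (Lei et al., 2018), Shapley values (Lindeman et al., 1980; Owen and Prieur, 2017) and averages whose weights depend on the game (Feldman, 2005; Herin et al., 2024; Cho and Joseph, 2026). These papers, and the critique in Verdinelli and Wasserman (2024), examine particular rules. We know of no earlier study of what all such rules can identify.

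The closest results concern two covariates. The literature on suppression (Hamilton, 1987; Schey, 1993) contains the plane geometry used in Theorem 4, and the fact that two correlated covariates can have additive $R^2$. This is the case $d=2$ of Theorem 1.

The formulas we use for the inverse of a Cauchy matrix are classical (Schechter, 1959; Grinberg, 2023). The sum of the entries of an inverse matrix is known as its magnitude (Leinster, 2013), so our linear problem is to recover a matrix from the magnitudes of its principal submatrices. It resembles recovery from principal minors (Rising et al., 2015; Brunel and Urschel, 2024), where pairs also give two candidates for each entry and larger sets choose between them.

**Paper Outline.** Section 2 finds the worst case ambiguity in linear models. Section 3 shows how to bound and recover $\psi_0$. Section 4 has examples. Section 5 treats additive and nonparametric models, and Section 6 concludes. All proofs are in the appendix.

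## 2 Issues With Refitting

Until Section 5 we take $Y=\beta^TZ+\epsilon$, where $\mathbb{E}[\epsilon|Z]=0$ and $Z$ is Normal with nonsingular covariance. Only second moments are used, so Normality can be dropped if the submodels are fit by linear least squares. The noise variance is a free parameter, so knowing ${\rm Var}[Y]$ adds nothing.

We have $\psi_L(j)=\beta_j^2{\rm Var}[Z_j|Z_{-j}]$ and $\psi_0(j)=\beta_j^2{\rm Var}[Z_j]$. The game therefore reveals which coefficients vanish. Deleting those covariates changes neither $\psi_0$ nor the values of $V$ on the remaining subsets.

Suppose then that no coefficient vanishes. Let $K$ be the inverse covariance matrix of $(\beta_1Z_1,\ldots,\beta_dZ_d)$, which can be any positive definite matrix. Writing $K_T$ for a principal submatrix,
$$\psi_L(T)=\mathbf 1^T(K_T)^{-1}\mathbf 1,\qquad \psi_0(T)=\mathbf 1^T(K^{-1})_T\mathbf 1. \tag{1}$$
The set function $\psi_0$ and the matrix $K$ determine each other, and we identify the model with $K$.

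Let $J=\mathbf 1\mathbf 1^T$. By the matrix determinant lemma, the first equation in (1) is equivalent to
$$\det\bigl(K_T-J/\psi_L(T)\bigr)=0. \tag{2}$$
For sets of size one and two this says that $K_{ii}=1/\psi_L(i)$ and
$$K_{ij}=\frac1{\psi_L(ij)}\pm\sqrt{\Bigl(\frac1{\psi_L(i)}-\frac1{\psi_L(ij)}\Bigr)\Bigl(\frac1{\psi_L(j)}-\frac1{\psi_L(ij)}\Bigr)}. \tag{3}$$
The problem is to find which of the $2^{\binom d2}$ choices of sign survive the remaining equations.

### 2.1 Issue 1: Designs That Imitate Independence

Independent covariates give a *modular* game, $V(S)=\sum_{j\in S}x_j$. Every increment for $Z_j$ then equals $x_j$, so every weighted average of increments agrees with LOCO. One might take this agreement as evidence that there is no correlation bias. The first result describes all the ways in which that inference can fail.

**Theorem 1.** *Let $x_1,\ldots,x_d>0$. A linear model has $V(S)=\sum_{j\in S}x_j$ for all $S$ if and only if there is a partition of $[d]$, with the $x_j$ distinct within each block, such that*
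$$K_{ij}=\frac{2}{x_i+x_j}\ \text{ if } i\sim j,\qquad K_{ij}=0\ \text{ otherwise},$$
*where $i\sim j$ means that $i$ and $j$ lie in the same block. In this model different blocks are uncorrelated, $|{\rm Corr}(Z_i,Z_j)|=2\sqrt{x_ix_j}/(x_i+x_j)$ for $i\sim j$, and*
$$\psi_0(j)=x_j\prod_{i\sim j,\ i\neq j}\Bigl(\frac{x_j+x_i}{x_j-x_i}\Bigr)^2. \tag{4}$$

If all the variance inflation factors ${\rm Var}[Z_j]/{\rm Var}[Z_j|Z_{-j}]$ are at most $\kappa$, then LOCO alone gives $\psi_L(j)\leq\psi_0(j)\leq\kappa\psi_L(j)$. In the worst case, the other submodels do not shorten this interval.

**Corollary 2.** *Let $d\geq2$, $j\in[d]$ and $\kappa>1$. There are two linear models with the same game and with variance inflation factors at most $\kappa$, such that $\psi_0(j)=\psi_L(j)$ in one and $\psi_0(j)=\kappa\psi_L(j)>0$ in the other. Every continuous refitting rule differs from $\psi_0(j)$ on a nonempty open set of models.*

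In particular, no choice of weights on the submodels removes correlation bias in all linear models.

### 2.2 Issue 2: The Number of Solutions

Theorem 1 gives one model for each partition when the $x_j$ are distinct. Our main result is that no game has more. It needs no genericity condition, and some coefficients may be zero.

**Theorem 3.** *For any game $V$, the linear models with game $V$ give at most $B_d$ different set functions $\psi_0$, and at most $2^{d-1}$ different values of each $\psi_0(j)$. Both bounds are attained by the modular game for almost every $x\in(0,\infty)^d$.*

Thus the game of independent covariates is as ambiguous as a game can be.

## 3 Recovering $\psi_0$

### 3.1 A Product Formula

Fix $j$ with $\psi_L(j)>0$. Add the other covariates one at a time, forming sets $S_0=\emptyset$ and $S_r=S_{r-1}\cup i_r$ for $r=1,\ldots,d-1$. Call the order *admissible* if
$$\Delta_r=V(S_r\cup j)-V(S_{r-1})>0$$
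for every $r$. Define $\alpha_r,\alpha_r'\in[0,\pi/2]$ by
$$\cos^2\alpha_r=\frac{V(S_{r-1}\cup j)-V(S_{r-1})}{\Delta_r},\qquad \cos^2\alpha_r'=\frac{V(S_r)-V(S_{r-1})}{\Delta_r}.$$

**Theorem 4.** *An admissible order exists. For any admissible order there are signs $\sigma_r=\pm1$ such that*
$$\psi_0(j)=\frac{\psi_L(j)}{\prod_{r=1}^{d-1}\sin^2(\alpha_r+\sigma_r\alpha_r')}. \tag{5}$$
*Let $\psi_+(j)$ be the right side with every $\sigma_r=1$. Then*
$$\psi_L(j)\leq\psi_+(j)\leq\psi_0(j).$$
*Moreover, $\psi_+(j)=\psi_0(j)$ unless, for some $r$, the coefficient of one of $Z_j,Z_{i_r}$, adjusted for $Z_{S_{r-1}}$, strictly reverses its sign when the other is added.*

So $\psi_+$ is a refitting rule that is always at least as close to $\psi_0$ as LOCO. Given the order, it uses only $2d-1$ fits. The only information missing from the game is where Simpson's paradox occurs.

### 3.2 Leaving Out Three Covariates

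For most models, that information can be recovered too. We call a property *generic* if it holds outside the zero set of a nonzero polynomial in the parameters. A generic property holds almost everywhere.

**Theorem 5.**

*(a) Let $d\geq3$. For generic $K$ and every triple $T$, exactly one of the eight choices of sign in (3) satisfies (2). Hence the values $\psi_L(T)$ with $|T|\leq3$ determine $\psi_0$.*

*(b) For $d\geq2$ there is a nonempty open set of $K$ on which the values with $|T|\leq2$ are shared by $2^{\binom d2}$ models.*

*(c) For $d=2$ and generic $K$, the game leaves exactly two values of $\psi_0(1)$.*

### 3.3 Inference

Suppose that we have estimates $\hat\psi_L(T)$ for $|T|\leq3$. We proceed as follows.

1. Set $\hat K_{ii}=1/\hat\psi_L(i)$. Compute both candidates in (3) for each pair, replacing a negative radicand by zero.
2. For each pair $ij$, fix a triple $T$ containing it. Take $\hat K_{ij}$ from the choice of signs on $T$ that minimizes the absolute value of the determinant in (2).
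3. Set $\hat\psi_0(j)=(\hat K^{-1})_{jj}$.

**Corollary 6.** *Let $K$ be as in Theorem 5(a). If the $\sqrt n(\hat\psi_L(T)-\psi_L(T))$ have a joint centered Normal limit, then so do the $\sqrt n(\hat\psi_0(j)-\psi_0(j))$.*

**Remark:** *By Corollary 2 this convergence is not uniform. With the raw data from a linear model one would estimate $\beta$ directly. The point here is that a table of prediction errors usually suffices, and that only the largest submodels are needed.*

## 4 Examples

**Example 1.** Let $d=3$ and $V(S)=\sum_{j\in S}j$. LOCO and the Shapley value both equal $(1,2,3)$. The five linear models with this game are listed below. Each of the three pairs of covariates is ranked in the opposite order by at least one of them, except for the pair $(Z_1,Z_3)$.

| Partition | $\psi_0(1)$ | $\psi_0(2)$ | $\psi_0(3)$ |
|---|---|---|---|
| $\{1\},\{2\},\{3\}$ | 1 | 2 | 3 |
| $\{1,2\},\{3\}$ | 9 | 18 | 3 |
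| $\{1,3\},\{2\}$ | 4 | 2 | 12 |
| $\{1\},\{2,3\}$ | 1 | 50 | 75 |
| $\{1,2,3\}$ | 36 | 450 | 300 |

**Example 2.** Let $Y=\beta Z_1+\epsilon$ with $\beta\neq0$ and unit variances. Verdinelli and Wasserman (2021) note that under perfect correlation the Shapley value of $Z_1$ is $\beta^2/d$. For every nonsingular design all the $\alpha_r$ are zero, so $\psi_+(1)=\beta^2$, however strong the correlation.

**Example 3.** Let $Y=Z_1+\cdots+Z_{10}+\epsilon$, with unit variances and all correlations equal to $.9$. Then $\psi_L(j)=91/820\approx.11$ and the Shapley value is $9.1$. Every coefficient in every submodel is positive, so $\psi_+(j)=\psi_0(j)=1$.

## 5 Other Models

### 5.1 Additive Models

Now let $\mu(z)=\sum_j\beta_j^Tb(z_j)$, where $b$ is a vector of $k\geq2$ basis functions. Each submodel is fit by least squares on the basis functions that it retains. Let $\Omega$ be the inverse covariance matrix of the $dk$ basis variables. With subscripts now selecting blocks,
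$$\psi_L(T)=\beta_T^T(\Omega_T)^{-1}\beta_T,\qquad\psi_0(T)=\beta_T^T(\Omega^{-1})_T\beta_T.$$
We let $\beta$ and the positive definite matrix $\Omega$ range freely. The same formulas describe Normal covariates that come in $d$ groups of size $k$.

A game can now have a continuum of solutions. Take distinct $x_j$ and $0<\lambda<1$. Let the first basis variables form the one-block design of Theorem 1 with values $\lambda x_j$. Let the second basis variables form an uncorrelated design with values $(1-\lambda)x_j$. Set all other correlations and coefficients to zero. Then $V$ does not depend on $\lambda$, but $\psi_0$ does.

With enough covariates, this behavior is exceptional.

**Theorem 7.** *There is an absolute constant $c_0$ with the following property. If $d\geq c_0k$ and $(\Omega,\beta)$ is generic, then the models that share its values $\psi_L(T)$, $|T|\leq4$, give only finitely many set functions $\psi_0$. The exceptional set is invariant under linear changes of each covariate's basis.*

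Each pair of covariates contributes $k^2$ unknown correlations but only one value $\psi_L(ij)$. The proof uses the other covariates as probes of the missing directions.

### 5.2 Nonparametric Models

With no model, a strictly increasing game says only that each $\psi_0(j)$ is positive. This is so even when the covariates have full support, so that $\psi_0$ is identified by the distribution.

**Theorem 8.** *Let $d\geq2$. Suppose that $V(\emptyset)=0$ and that $V(S)<V(S')$ whenever $S\subsetneq S'$. Let $t_1,\ldots,t_d>0$. There is a distribution with game $V$ and with $\psi_0(j)=t_j$ for all $j$, under which $Z$ has full support on a finite product set.*

## 6 Conclusion

In a linear model with at least three covariates, the submodels used by the Shapley value almost always determine the decorrelated importance. No continuous rule can extract it, because independent covariates can be imitated exactly by correlated ones. Those imitations are also the worst case of the whole problem.

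For additive models we proved generic finiteness but not uniqueness. We also do not know how far the condition $d\geq c_0k$ can be relaxed when all submodels are used. Nonparametrically, any method that targets $\psi_0$ must use more than the prediction errors of submodels.

## 7 Appendix

### 7.1 Proofs for Linear Models

**Proof of Theorem 1.** The condition on $V$ is equivalent to $\psi_L(T)=\sum_{j\in T}x_j$ for all $T$.

*Necessity.* By (3), $K_{ii}=1/x_i$ and $K_{ij}\in\{0,2/(x_i+x_j)\}$. Join $i\neq j$ by an edge if $K_{ij}\neq0$. An edge requires $x_i\neq x_j$, since otherwise $K_{\{i,j\}}$ is singular.

Let $P$ be a $3\times3$ matrix of this form whose graph is a path, say with edges $12$ and $13$. Put $q_i=(x_1-x_i)/(x_1+x_i)$ and $\delta=q_2^2+q_3^2-1$. For $i=2,3$ we have $x_iP_{1i}=1-q_i$ and $x_1x_iP_{1i}^2=1-q_i^2$. Eliminating the diagonal block $P_{\{2,3\}}$ gives
$$x_1x_2x_3\det P=\delta,\qquad x_1x_2x_3\,\mathbf 1^T{\rm adj}(P)\mathbf 1=(x_2+x_3)\delta+x_1(q_2+q_3-1)^2.$$
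Since $\delta-(q_2+q_3-1)^2=-2(1-q_2)(1-q_3)$, it follows that
$$\det\Bigl(P-\frac{J}{x_1+x_2+x_3}\Bigr)=\frac{-8}{(x_1+x_2)(x_1+x_3)(x_1+x_2+x_3)}\neq0. \tag{6}$$
By (2), no triple induces a path. The graph is therefore a disjoint union of cliques.

*Sufficiency.* Both sides of the required identity add over blocks, and a principal submatrix of a block has the same form. So it is enough to treat one full block. The matrix $K_{ij}=2\int_0^\infty e^{-x_it}e^{-x_jt}dt$ is positive definite because the $x_i$ are distinct. By partial fractions,
$$\prod_i\frac{t-x_i}{t+x_i}=1-\sum_j\frac{2c_j}{t+x_j},\qquad c_j=x_j\prod_{i\neq j}\frac{x_j+x_i}{x_j-x_i}.$$
Setting $t=x_i$ gives $Kc=\mathbf 1$. Comparing coefficients of $1/t$ at infinity gives $\mathbf 1^TK^{-1}\mathbf 1=\sum c_j=\sum x_j$.

Finally, with $X={\rm diag}(x)$ we have $XK+KX=2J$. Multiplying on both sides by $K^{-1}$ gives $(K^{-1})_{ij}=2c_ic_j/(x_i+x_j)$. This yields the correlations and (4). $\Box$

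**Proof of Corollary 2.** Choose $i\neq j$ and $x$ with $(x_j+x_i)^2/(x_j-x_i)^2=\kappa$. Compare the partition into singletons with the one that merges only $i$ and $j$. Any rule is wrong at one of these two models. Since $V$ and $\psi_0$ are continuous in $K$, a continuous rule is wrong on a neighborhood of that model. $\Box$

For Theorem 3, delete the covariates with $\psi_L(j)=0$. This is harmless because both bounds increase with $d$. Let $\mathcal F$ be the set of positive definite $K$ with the given $\psi_L$. It is finite by (3). Its members share a diagonal, and we label the covariates so that $K_{11}\geq\cdots\geq K_{dd}$.

**Lemma 9.** *Let $i<j<l$. As $K$ ranges over $\mathcal F$, at most one value of the pair $(K_{ij},K_{il})$ occurs together with two different values of $K_{jl}$.*

**Proof.** Write $1,2,3$ for $i,j,l$. Let $t=1/\psi_L(123)$ and $G=K_{\{1,2,3\}}-tJ$. This matrix is singular by (2). It is positive semidefinite by the Cauchy–Schwarz inequality, and it is nonzero because $K_{\{1,2,3\}}$ has rank three. Its diagonal entries $g_1\geq g_2\geq g_3$ are constant on $\mathcal F$, and $g_1>0$.

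Let $h_{ab}=1/\psi_L(ab)-t$. Since $\psi_L$ is monotone, $0\leq h_{ab}\leq\min(g_a,g_b)$. By (3), $G_{ab}$ is a root of
$$y^2-2h_{ab}y+h_{ab}(g_a+g_b)-g_ag_b=0. \tag{7}$$
Write $(u,v,w)=(G_{12},G_{13},G_{23})$ and $h=h_{23}$. Then $\det G=0$ reads
$$g_1w^2-2uvw+g_3u^2+g_2v^2-g_1g_2g_3=0. \tag{8}$$

Call $(u,v)$ *double* if it occurs with two values of $w$. For a double pair, (7) with $ab=23$ has distinct roots, so $g_2,g_3>h$. Also, (8) has the same two roots. Comparing coefficients,
$$uv=g_1h,\qquad g_3u^2+g_2v^2=g_1h(g_2+g_3).$$
If $h=0$ this forces $u=v=0$, and we are done. Let $h>0$. The two equations give $(u-v)(g_3u-g_2v)=0$. So every double pair is one of
$$\pm(s,s),\quad\pm(s\tau,s/\tau),\qquad\text{where } s=\sqrt{g_1h},\ \ \tau=\sqrt{g_2/g_3}.$$

Suppose that $(u,v)$ and $(u',v')$ are different double pairs. Since $uv=u'v'=s^2$, they differ in both coordinates. Thus $u,u'$ are the two roots of (7) for $ab=12$, and $v,v'$ are the two roots for $ab=13$. In particular,
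$$u+u'=2h_{12}\geq0,\qquad \frac{s^2(u+u')}{uu'}=v+v'=2h_{13}\geq0.$$
If $u+u'=0$, then $h_{12}=h_{13}=0$, so $u^2=g_1g_2$ and $v^2=g_1g_3$. This gives $|uv|=g_1\sqrt{g_2g_3}>g_1h$, which is impossible. Hence $u+u'>0$ and $uu'>0$. The two pairs must be $(s,s)$ and $(s\tau,s/\tau)$, with $\tau\neq1$.

The roots $y,y'$ of (7) satisfy $2yy'-(y+y')(g_a+g_b)+2g_ag_b=0$. Apply this to $12$ and to $13$, and multiply the second equation by $\tau^2$:
$$2s^2\tau-s(1+\tau)(g_1+g_2)+2g_1g_2=0,$$
$$2s^2\tau-s(1+\tau)\,\tau\,(g_1+g_3)+2g_1g_2=0.$$
So $g_1+\tau^2g_3=\tau(g_1+g_3)$, that is, $(1-\tau)(g_1-\tau g_3)=0$. Therefore $g_1=\sqrt{g_2g_3}<g_2$, contrary to the labeling. $\Box$

**Proof of Theorem 3.** We bound $|\mathcal F|$ by finding a small spanning set for the real functions on $\mathcal F$. This is the method of standard monomials (Cox et al., 2015, Chapter 5). Since $\mathcal F$ is finite, the monomials in the entries $K_{ab}$, $a<b$, span these functions.

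Fix $i<j<l$ and let $f$ be any function of $(K_{ij},K_{il},K_{jl})$. Each entry takes at most two values on $\mathcal F$. By Lemma 9 we can choose $\lambda$ so that, on $\mathcal F$, $f-\lambda K_{jl}$ depends only on $(K_{ij},K_{il})$. Any function of that pair is a combination of $1$, $K_{ij}$, $K_{il}$ and $K_{ij}K_{il}$. In particular, on $\mathcal F$,
$$K_{ij}K_{jl},\ K_{il}K_{jl}\in{\rm span}\{1,K_{ij},K_{il},K_{jl},K_{ij}K_{il}\},\qquad K_{ab}^2\in{\rm span}\{1,K_{ab}\}. \tag{9}$$

Give $K_{ab}$, $a<b$, the weight $a$, and give a monomial the sum of the weights of its factors. Each relation in (9) replaces a monomial by monomials of strictly smaller weight. By induction on the weight, the functions on $\mathcal F$ are spanned by the monomials that are divisible by none of the left sides in (9).

Such a monomial is squarefree, so it is a graph on $[d]$. Two edges of this graph can meet only at the smaller end of both. Hence each component is a star centered at its least vertex, and the graph is determined by its partition into components. So $|\mathcal F|\leq B_d$.

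Admissibility of an order and the angles in (5) depend only on $V$. Theorem 4, proved next, therefore leaves at most $2^{d-1}$ values of $\psi_0(j)$.

For distinct $x_j$, Theorem 1 gives $B_d$ models. For almost every $x$, the $2^{d-1}$ possible products in (4) are distinct, because with $x_j$ fixed each factor is a nonconstant rational function of its own variable. $\Box$

**Proof of Theorem 4.** Let $S\subsetneq[d]\setminus j$, and suppose that $V(S\cup\{i,j\})=V(S)$ for every $i\notin S\cup j$. Then the residual of $Y$ on $Z_S$ is uncorrelated with every covariate. So $V(S)=V([d])$ and $\psi_L(j)=0$, a contradiction. An admissible order can thus be built one step at a time.

At step $r$, regress $Z_j$ and $Z_{i_r}$ on $Z_{S_{r-1}}$. The two residuals span a plane in $L_2$. The projection $y$ of $Y$ on this plane has squared length $\Delta_r$, and it makes angles $\alpha_r$ and $\alpha_r'$ with the lines through the two residuals. Choose orthonormal coordinates in which $y=(\sqrt{\Delta_r},0)$ and these lines are spanned by
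$$e=(\cos\alpha_r,\sin\alpha_r),\qquad e'=(\cos\alpha_r',-\sigma_r\sin\alpha_r'),$$
where $\sigma_r=\pm1$. Then
$${\rm Var}[Z_j|Z_{S_r}]={\rm Var}[Z_j|Z_{S_{r-1}}]\,\sin^2(\alpha_r+\sigma_r\alpha_r').$$
Multiplying over $r$, as in the classical product formula for $1-R^2$, gives (5). The inequalities follow from
$$\sin^2(\alpha+\alpha')-\sin^2(\alpha-\alpha')=\sin2\alpha\,\sin2\alpha'\geq0.$$

If $\psi_+(j)<\psi_0(j)$, then some step has $\sigma_r=-1$ and $\alpha_r,\alpha_r'\in(0,\pi/2)$. The coefficients of $y$ on $e$ alone and on $e'$ alone are then positive. But $y=pe+p'e'$ requires $p\sin\alpha_r+p'\sin\alpha_r'=0$, so one of $p,p'$ is negative. $\Box$

**Proof of Theorem 5.** (a) Fix a triple $T$ and a nonempty set $F$ of pairs in $T$. Let $K^F$ be $K_T$ with each $K_{ab}$, $ab\in F$, replaced by the other candidate $2/\psi_L(ab)-K_{ab}$. Then
$$D_{T,F}(K)=\det\bigl(K^F-J/\psi_L(T)\bigr)$$
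is a rational function of $K_T$. It suffices to show that none of these finitely many functions is identically zero.

Take a model from Theorem 1 with distinct $x_j$. Passing to $K^F$ toggles the edges in $F$. Start from the triangle if $|F|=1$, from the empty graph if $|F|=2$, and from a single edge if $|F|=3$. In each case the result is a path, so $D_{T,F}\neq0$ by (6).

(b) Let $K={\rm diag}(1/x_j)$ with $x_j=\lambda^j$. The two candidates for each entry are distinct. After scaling the diagonal to one, both lie in $[0,2\lambda^{-1/2}]$. For large $\lambda$, every choice of signs is therefore positive definite. Both properties persist near $K$.

(c) Let $t=1/\psi_L(12)$ and $p_i=\sqrt{K_{ii}-t}$. The two candidates have determinants $t(p_1\mp p_2)^2$. Generically these are positive and distinct, and $\psi_0(1)=K_{22}/\det K$. $\Box$

**Proof of Corollary 6.** At the true values, only the correct signs make the determinant vanish. By continuity, they are selected with probability tending to one. The radicands in (3) are positive, since otherwise two choices of sign would coincide. With the signs fixed, $\hat\psi_0$ is thus a smooth function of the estimates near the truth, and the delta method applies. $\Box$

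### 7.2 Proof for Additive Models

**Proof of Theorem 7.** Let $\Phi=(\psi_L(T):|T|\leq4)$ and $q=k-1$.

*Step 1: Reduction to a rank calculation.* Both $\Phi$ and $\psi_0$ are unchanged by linear changes of each covariate's basis. So we may take $\beta_i=a_ie$, where $e$ is the first coordinate vector, and $\Omega=I-A$, where $A_{ii}=0$. For $i\neq j$ write
$$A_{ij}=\begin{pmatrix}\gamma_{ij}&v_{ji}^T\\ v_{ij}&W_{ij}\end{pmatrix},\qquad v_{ij}\in\mathbb R^q,\quad \gamma_{ji}=\gamma_{ij},\quad W_{ji}=W_{ij}^T.$$
Then $\Phi$ and $\psi_0$ are rational in $\theta=(a,\gamma,v,W)$. They are invariant under $v_{ij}\mapsto R_iv_{ij}$, $W_{ij}\mapsto R_iW_{ij}R_j^T$ for orthogonal matrices $R_1,\ldots,R_d$. Generically the vectors $(v_{ij})_j$ span $\mathbb R^q$ for each $i$, and then the orbit has dimension $N=d\binom q2$.

It suffices to find one point at which the kernel of the derivative $D\Phi$ has dimension at most $N$. Indeed, the kernel is then generically the tangent space of the orbit, on which $D\psi_0$ vanishes. So appending $\psi_0(T)$ to $\Phi$ does not increase the generic rank of the Jacobian. For rational functions over $\mathbb R$, this rank is the transcendence degree of the field that they generate. Hence $\psi_0(T)$ is algebraic over $\mathbb R(\Phi)$. That is, there are polynomials $p_r$ with
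$$\sum_{r=0}^mp_r(\Phi)\,\psi_0(T)^r\equiv0,\qquad p_m(\Phi)\not\equiv0.$$
By invariance, this identity holds for every model. If $p_m(\Phi)\neq0$, all models with that value of $\Phi$ have $\psi_0(T)$ among $m$ numbers. Doing this for each $T$ proves the theorem, with an exceptional set defined through $\Phi$ alone.

*Step 2: Weak correlation.* Replace $A$ by $\varepsilon A$. For small $\varepsilon$, $\psi_L(T)=\sum_r\varepsilon^r\beta_T^T(A_T)^r\beta_T$, which is a sum over walks in $T$. Inclusion–exclusion retains the walks that visit all of $T$, so
$$\sum_{U\subseteq T}(-1)^{|T\setminus U|}\psi_L(U)=\varepsilon^{|T|-1}\bigl(H_T(\theta)+O(\varepsilon)\bigr),$$
$$H_T=\sum a_{i_1}a_{i_r}\,e^TA_{i_1i_2}\cdots A_{i_{r-1}i_r}e.$$
The last sum is over the orderings $(i_1,\ldots,i_r)$ of $T$, and the remainder is analytic in $(\theta,\varepsilon)$. Rank is lower semicontinuous. So it is enough to find a $\theta$ at which the derivative of $H=(H_T:1\leq|T|\leq4)$ has kernel of dimension at most $N$.

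*Step 3: Choice of $\theta$.* Split $[d]$ into three nearly equal classes, arranged in a cycle. Include each arc from one class to the next independently with probability $1/2$. Call two vertices adjacent if an arc joins them. No arc is present in both directions, and no two out-neighbors of a vertex are adjacent. We also require the following.

(P) For all $i$ and all $j,j'\neq i$, possibly equal, at least $2q+1$ out-neighbors of $i$ are different from, and not adjacent to, both $j$ and $j'$.

For fixed $i,j,j'$ there are $L\geq d/3-3$ candidates, which qualify independently, each with probability at least $1/8$. By Hoeffding's inequality, fewer than $L/16$ qualify with probability at most $e^{-L/128}$. A union bound over at most $d^3$ triples shows that a graph satisfying (P) exists when $d\geq c_0k$ and $c_0$ is large.

Take $a_i=1$, $\gamma=0$ and $W=0$. Let $v_{il}=0$ unless $i\to l$. For each $i$, choose the vectors $v_{il}$ with $i\to l$ so that any $q$ of them are linearly independent.

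*Step 4: The kernel.* Let dots denote a direction in the kernel of $DH$. Since $H_i=a_i^2$ and $H_{ij}=2a_ia_j\gamma_{ij}$, we have $\dot a=0$ and $\dot\gamma=0$. The triples then give
$$Q_i(j,l)+Q_j(i,l)+Q_l(i,j)=0,\qquad Q_i(j,l)=\dot v_{ij}^Tv_{il}+v_{ij}^T\dot v_{il}.$$
If $i\to l$, and $l$ is different from and not adjacent to $j$, this reduces to
$$\dot v_{ij}^Tv_{il}+v_{ij}^T\dot v_{il}+v_{ji}^T\dot v_{jl}=0. \tag{10}$$
If $i$ and $j$ are not adjacent, only the first term remains, and (P) gives $\dot v_{ij}=0$. It follows that the last term of (10) always vanishes. If $j\to i$, then $v_{ij}=0$ and again $\dot v_{ij}=0$. If $i\to j$, then (10) says that $Q_i(j,l)=0$ for every other out-neighbor $l$ of $i$.

Let $M$ be the matrix with columns $v_{il}$, $i\to l$. We have shown that $Q=\dot M^TM+M^T\dot M$ is diagonal. We now use a device from factor analysis (Anderson and Rubin, 1956). Since $M$ has at least $2q+1$ columns, for each column $j$ there are $y,y'\in\ker M$ with $y_j=y_j'=1$ whose supports meet only at $j$. Then $Q_{jj}=y^TQy'=0$, so $Q=0$. As $M^T$ is injective, $\dot M$ vanishes on $\ker M$. Hence $\dot M=E_iM$ for a $q\times q$ matrix $E_i$, and $Q=0$ makes $E_i$ skew-symmetric.

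For a set of size four, the ordering $(l,i,j,j')$ contributes $v_{il}^T\dot W_{ij}v_{jj'}$ to the derivative. This vanishes unless $i\to l$ and $j\to j'$. Given $i\neq j$, take any out-neighbor $j'\neq i$ of $j$, and take $l$ as in (P). The only neighbor of $l$ in $\{l,i,j,j'\}$ is $i$, so only this ordering and its reverse contribute. Thus $v_{il}^T\dot W_{ij}v_{jj'}=0$. Varying $l$ and then $j'$ gives $\dot W_{ij}=0$.

The direction is therefore determined by the skew-symmetric matrices $E_1,\ldots,E_d$, and the kernel has dimension at most $N$. $\Box$

### 7.3 Proof for Nonparametric Models

We realize the game by mixing secret sharing schemes (Benaloh and Leichter, 1988). That monotone set functions can be realized in this way is known in cryptography (Farràs et al., 2017). We also need to control $\psi_0$ and to obtain full support.

**Proof of Theorem 8.** The allowed pairs $y=(V,t)$ form an open subset of $\mathbb R^{2^d-1}\times\mathbb R^d$. Let $y^*$ be the target, and let $\mathcal B$ be a closed ball of radius $r>0$ about $y^*$ inside this set. We build a distribution for each $y\in\mathcal B$.

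Draw independently a uniform sign $\eta$, a label $L$ uniform on $\{1,\ldots,N\}$ with $N$ even, and $U$ uniform on $(0,V([d]))$. Let $\mathcal A=\{S:V(S)>U\}$. This family contains $[d]$, omits $\emptyset$ and is closed under taking supersets. Given these variables, draw signs $(\xi_{R,j})_{j\in R}$ independently for each nonempty $R\subseteq[d]$. They are uniform, subject to having product $\eta$ when $R\in\mathcal A$. Set
$$Z_j=\bigl(L,\ \mathcal A,\ (\xi_{R,j})_{R\ni j}\bigr).$$
Then $Z$ lies in a finite product set $\mathcal Z$ that does not depend on $y$, and its law $P_y$ is continuous in $y$. For $z\in\mathcal Z$, let $L_j$ be the label in $z_j$ and define
$$\mu_y(z)=\begin{cases}\sqrt{V([d])}\,\prod_j\xi_{[d],j}&\text{if }L_1=\cdots=L_d,\\ \sum_j\sqrt{t_j}\,(-1)^{L_j}&\text{otherwise.}\end{cases}$$
Let $Y$ be $\mu_y(Z)$ plus independent noise with mean zero.

Under $P_y$ we have $\mu_y(Z)=\sqrt{V([d])}\,\eta$. For nonempty $S$, $Z_S$ reveals $\mathcal A$. If $S\in\mathcal A$, it also reveals $\eta$. If $S\notin\mathcal A$, then $S$ contains no member of $\mathcal A$, and $Z_S$ is conditionally independent of $\eta$. The value of the game at $S$ is therefore $V([d])P(U<V(S))=V(S)$.

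When $Z_j$ and $Z_{-j}$ are drawn independently, their labels agree with probability $1/N$. Off this event, $\mu_y$ equals the additive function $\sum_i\sqrt{t_i}(-1)^{L_i}$, whose decorrelated importance for $Z_j$ is $t_j$. Both functions are bounded uniformly in $N$ and $y$. So $\psi_0(j)\to t_j$ as $N\to\infty$, uniformly on $\mathcal B$.

Now replace $P_y$ by $(1-\varepsilon)P_y+\varepsilon\,{\rm Unif}(\mathcal Z)$, which has full support. Let $F(y)$ consist of the resulting game and the resulting vector $(\psi_0(j))_j$. On a finite set, both are continuous functions of the cell probabilities and $\mu$. For the game this remains true at empty cells, since a cell $z_S$ contributes at most $P(z_S)\|\mu\|_\infty^2$ to $\mathbb E[\mathbb E[Y|Z_S]^2]$.

By compactness, we can take $N$ large and then $\varepsilon$ small so that $\|F(y)-y\|\leq r$ on $\mathcal B$. The continuous map $y\mapsto y^*+y-F(y)$ then sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and at that point $F(y)=y^*$. $\Box$
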